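\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathbb L}
\newcommand{\G}{\mathbb G}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\UU}{\mathcal U}
\newcommand{\cc}{\mathsf c}
\newcommand{\Op}{\operatorname{Op}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}
\title{Sharp Decay Rate for Damped Waves When Every Ray Touches a Smooth
Damping Region in Bounded Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{6in}
{\bf Abstract.}
Liu, Lu and Zhang proved that $u_{tt}-u_{xx}-(1+x^2)u_{yy}+\chi_\G u_t=0$ on
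$(-1,1)\times(0,\pi)$, damped on a vertical strip $\G$, is exponentially stable
exactly when $\overline\G$ meets the line $x=0$, that is, when every ray meets
$\overline\G$ within a fixed time. We determine what this condition gives for
other shapes. If the edge $x=0$ of the borderline strip is bent into the curve
$x=\kappa\cos^2y$, with $\kappa>0$ arbitrarily small, the condition still holds,
but the optimal decay rate becomes $t^{-3}$. We then show that on closed
manifolds this is the worst case. If $\G$ satisfies a uniform interior ball
condition and every geodesic of some fixed length meets $\overline\G$, the
semigroup decays at least like $t^{-3}$, and this rate is attained on a
two-dimensional torus. Examples show that the conclusion fails for $C^{1,\alpha}$
boundaries with $\alpha<1$, and that it fails when the meeting time is finite but
unbounded. The proofs use squeezed Gaussian quasimodes, localization in phase
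space at the scale $h^{1/3}$, and an uncertainty principle for affine observables
whose sum is zero.
\end{minipage}
\end{center}

\section{Introduction}

This paper concerns the damped wave equation
\begin{equation}\label{sys}
u_{tt}+\LL u+\chi_\G u_t=0,\qquad u(0)=u_0,\quad u_t(0)=u_1,
\end{equation}
where $\G$ is a nonempty open set. We work in two settings. The first is the
model of Liu, Lu and Zhang \cite{LLZ},
\begin{equation}\label{model}
\Omega=(-1,1)\times(0,\pi),\qquad \LL=-\partial_x^2-(1+x^2)\partial_y^2,\qquad
D(\LL)=H^2(\Omega)\cap H^1_0(\Omega).
\end{equation}
The second is a smooth closed connected Riemannian manifold $M$ of dimension
$d\ge2$ with a smooth positive density $d\mu$. There $\LL$ is the self-adjoint
operator in $L^2(M,d\mu)$ with quadratic form $\int_M|\nabla u|^2d\mu$. In both
settings the energy and its derivative are
\[
E(t)=\tfrac12\big(\|\LL^{1/2}u\|^2+\|u_t\|^2\big),\qquad
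E'(t)=-\|u_t\|_{L^2(\G)}^2 .
\]
Let $A$ be the generator of the associated semigroup. Decay at the rate $r(t)$
means $\|e^{tA}A^{-1}\|\le Cr(t)$; the energy of data in $D(A)$ is then
$O(r(t)^2)$. A ray is a geodesic of unit speed. In \eqref{model} the metric is
$dx^2+dy^2/(1+x^2)$, and rays are reflected at the boundary.

The semigroup is exponentially stable if every ray of some fixed length enters
$\G$ \cite{RT,BLR}, and the rate $(\log(2+t))^{-1}$ holds with no condition on
the rays \cite{Leb,Bur}. Between these two results lies the weak geometric
control condition:
\begin{itemize}
\item[(W)] There is $T>0$ such that every ray of length $T$ meets $\overline\G$.
\end{itemize}
It is necessary for exponential stability but not sufficient \cite{BG}. Some
borderline cases are known to be exponentially stable: the hemisphere, due to
Lebeau (see \cite{Zhu}), and certain polygonal, polyhedral or rough dampings on
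flat tori \cite{BG,Rou,JS}. In these cases every ray spends a positive time in
$\overline\G$, which is also necessary \cite{HPT}. Polynomial rates are known in
special geometries, notably on flat tori \cite{AL,Sta,DKP} and for dampings that
vanish to finite order on a submanifold \cite{LL,BZ}. The work closest to ours
among these is \cite{DKP}, where the rate on a flat torus is related to the order
of contact between undamped geodesics and $\partial\G$. We know of no earlier
rate better than the logarithmic one that follows from (W) on a general manifold,
even for smooth $\partial\G$.

For the strips $\G=(\eta-\delta,\eta+\delta)\times(0,\pi)$ in \eqref{model}, with
$0<\delta\le1/4$, a dichotomy is proved in \cite[Theorem 4.5]{LLZ}. Decay is
exponential if $|\eta|\le\delta$, and exactly logarithmic otherwise. The
inequality $|\eta|\le\delta$ is condition (W) for these strips. This raises the
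question of how much of the result is due to (W), and how much to the straight
edge.

We answer this question with an example and a matching general bound. Take the
borderline strip $(0,2\delta)\times(0,\pi)$ and bend its left edge into
$x=\kappa\cos^2y$, where $0<\kappa<2\delta$. Condition (W) persists, and $x=0$ is
still the only ray that does not enter $\G$. Nevertheless
\[
c\,(1+t)^{-3}\le\|e^{tA}A^{-1}\|\le C(1+t)^{-3}
\]
(Theorem \ref{th-ex}). The upper bound is not special to this model. Consider
the interior ball condition, which holds whenever $\G$ has $C^{1,1}$ boundary:
\begin{itemize}
\item[(B)] There is $r_0>0$ such that $\G$ is a union of open balls of radius
$r_0$.
\end{itemize}
On every closed manifold, (W) and (B) imply decay at the rate $(1+t)^{-3}$
(Theorem \ref{th-main}). Nothing is assumed about the set of undamped rays or
about their stability. The example can be placed on a torus, so the exponent $3$
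is optimal. Theorem \ref{th-slow} shows that (B) cannot be replaced by
$C^{1,\alpha}$ regularity with $\alpha<1$, and that the time in (W) must be
uniform.

The exponent comes from the following balance. Localizing a wave of frequency
$1/h$ to a cell of size $R$ in phase space displaces it by $h/R$. On such a cell,
the signed distance from a ray to $\partial\G$ at a given time is affine up to an
error $R^2$. The two errors agree for $R=h^{1/3}$, and a ray that touches a ball
stays within distance $h^{2/3}$ of it for a time $h^{1/3}$. A unique continuation
argument shows that an unobserved wave must avoid this layer. On a cell, (W) and
the minimax theorem then produce finitely many affine observables with sum zero,
all of which are negative with high probability. Lemma \ref{lem-simplex} shows
that this is impossible. For three observables in one degree of freedom that
lemma is due to Tsirelson \cite[Lemma 3.1]{Tsi}; see also \cite{ZS}. We need it
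for any number of observables, with a constant that does not depend on their
commutators. The lower bounds are obtained by squeezing or displacing the
Gaussian quasimodes of \cite[Lemma 4.3]{LLZ}.

Section 2 collects the semigroup criteria and the semiclassical tools. The
general bound is proved in Section 3, and its optimality in Section 4. Section 5
shows that the hypotheses cannot be dropped.

We write $\|\cdot\|$ for the $L^2$ norm of a function and for the norm of an
operator, and $D=-i\partial$. The positive constants $c,C$ do not depend on the
frequency, and their values may change between occurrences.

\section{Preliminaries}

The energy space $\mathcal H$ is $H^1_0(\Omega)\times L^2(\Omega)$ or
$(H^1(M)/\mathbb C)\times L^2(M)$, with
$\|(u,v)\|_{\mathcal H}^2=\|\LL^{1/2}u\|^2+\|v\|^2$. The generator is
\[
A=A_0-\mathcal B,\qquad A_0(u,v)=(v,-\LL u),\qquad \mathcal B(u,v)=(0,\chi_\G v).
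\]
Here $A_0$ is skew-adjoint with compact resolvent, and $\mathcal B$ is an
orthogonal projection, so $e^{tA}$ is a contraction semigroup. If
$A(u,v)=i\omega(u,v)$ with $\omega\in\R$, then $v=0$ on $\G$ and
$\LL v=\omega^2v$. Unique continuation gives $v=0$, and then $\LL u=0$. Hence
$i\R\subset\rho(A)$.

\begin{lemma}[\cite{BT}]\label{lem-bt}
Let $A$ generate a bounded $C_0$-semigroup on a Hilbert space, with
$i\R\subset\rho(A)$, and let $\alpha>0$. Then
$\|(i\omega-A)^{-1}\|=O(|\omega|^\alpha)$ as $|\omega|\to\infty$ if and only if
$\|e^{tA}A^{-1}\|=O(t^{-1/\alpha})$ as $t\to\infty$.
\end{lemma}

The next two lemmas are of a known type; compare \cite{CPSST}.

\begin{lemma}\label{lem-up}
Let $\alpha>0$. Suppose that for all large $\omega$ and all $u\in D(\LL)$,
\begin{equation}\label{freq}
\omega^{-\alpha}\|u\|^2\le
C\big(\|u\|_{L^2(\G)}^2+\omega^{-2}\|(\LL-\omega^2)u\|^2\big).
\end{equation}
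Then $\|e^{tA}A^{-1}\|\le C(1+t)^{-1/\alpha}$.
\end{lemma}

\begin{proof}
Let $U=(u,v)\in D(A)$ and $F=(i\omega-A)U$, and put
$N^2=\|F\|_{\mathcal H}^2+\|F\|_{\mathcal H}\|U\|_{\mathcal H}$. Since
$\|v\|^2_{L^2(\G)}=\Re\langle F,U\rangle_{\mathcal H}\le N^2$, the vector
$(f,g)=(i\omega-A_0)U$ has norm at most $2N$. Let
$\Pi=\mathbf 1_{[\omega/2,2\omega]}(\LL^{1/2})$. The spectral theorem gives
$\|(1-\Pi)U\|_{\mathcal H}\le CN/\omega$. Moreover,
\[
(\LL-\omega^2)\Pi v=i\omega\Pi g-\LL\Pi f,\qquad i\omega\Pi u=\Pi v+\Pi f .
\]
The first identity and \eqref{freq} yield $\|\Pi v\|^2\le C\omega^\alpha N^2$, and
the second gives the same bound for $\|\LL^{1/2}\Pi u\|^2$. Thus
$\|U\|_{\mathcal H}^2\le C\omega^\alpha N^2$, whence
$\|U\|_{\mathcal H}\le C\omega^\alpha\|F\|_{\mathcal H}$. Negative $\omega$ follow
by complex conjugation, and Lemma \ref{lem-bt} applies.
\end{proof}

\begin{lemma}\label{lem-low}
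Let $U\in D(A)$ be a unit vector with
$\|(A_0-i\omega)U\|_{\mathcal H}+\|\mathcal BU\|_{\mathcal H}^2\le\varepsilon
\le1\le\omega$. Then $\|e^{tA}A^{-1}\|\ge1/(6\omega)$ for
$0\le t\le1/(16\varepsilon)$.
\end{lemma}

\begin{proof}
The difference $Y=e^{tA}U-e^{i\omega t}U$ has norm at most $2$ and solves
$Y'=AY+e^{i\omega t}(A-i\omega)U$. With all norms taken in $\mathcal H$,
\[
\tfrac12\big(\|Y\|^2\big)'\le-\|\mathcal BY\|^2+\|\mathcal BU\|\|\mathcal BY\|
+2\|(A_0-i\omega)U\|\le2\varepsilon .
\]
So $\|e^{tA}U\|\ge1/2$ on the stated interval, while $\|AU\|\le3\omega$.
\end{proof}

On $M$ we use the semiclassical calculus of \cite[Chapters 4, 11, 14]{Zw} and
\cite[Section 3]{DG}. Fix a quantization $\Op=\Op_h$ built from a partition of
unity and the standard quantization in charts. Let $S^0$ be the usual class of
symbols of order zero. Let $S_{1/3}$ consist of the symbols $a$ supported in a
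fixed compact set with $\partial^\alpha a=O(h^{-|\alpha|/3})$. Remainders are
measured in the $L^2$ operator norm. Both classes give uniformly bounded
operators. Products, adjoints, and changes of chart or of quantization respect
principal symbols modulo $O(h)$ in $S^0$ and modulo $O(h^{1/3})$ in $S_{1/3}$.

Choose a real $F\in C_c^\infty(0,\infty)$ with $F(s)=\sqrt s$ on $[1/16,16]$. Put
$\UU(t)=e^{-itF(h^2\LL)/h}$, and let $\Phi_t$ be the Hamiltonian flow of
$F(|\xi|^2)$. If $1/4\le|\xi|\le4$, then $t\mapsto\pi\Phi_t(x,\xi)$ is a ray, where
$\pi:T^*M\to M$ is the projection. Egorov's theorem states that, for bounded $t$,
\begin{equation}\label{egorov}
\UU(-t)\Op(a)\UU(t)=\Op(a\circ\Phi_t)+
\begin{cases}O(h),&a\in S^0,\\ O(h^{1/3}),&a\in S_{1/3}.\end{cases}
\end{equation}

On $\R^d$ we write $a^{\rm w}$ for the semiclassical Weyl quantization. An
\emph{affine observable} is an operator $\ell^{\rm w}=\ell(x,hD)$, where $\ell$ is
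a real affine function on $\R^{2d}$. For a self-adjoint operator $L$ and a vector
$w$, set
\[
\PP_w(L\ge\lambda)=\|\mathbf 1_{[\lambda,\infty)}(L)w\|^2 .
\]
The following transform is the familiar model of an approximate joint measurement
(compare \cite{Wer}). We use it with a compactly supported window $g$, so that it
shifts each observable by a bounded amount.

\begin{lemma}\label{lem-W}
Let $L_1,\dots,L_m$ be affine observables with $[L_j,L_k]=i\sigma_{jk}$. For
$s,z\in\R^m$ and $g\in C_c^\infty(\R^m)$, put
\[
V_s=e^{is\cdot L},\qquad \nu_j(s)=-\sum_k\sigma_{jk}s_k,\qquad
W_z(g)=(2\pi)^{-m/2}\int g(s)e^{-is\cdot z}V_s\,ds .
\]
Then $V_s^*L_jV_s=L_j+\nu_j(s)$. For every bounded operator $B$ and every Schwartz
function $w$,
\begin{align}
&\int\|BW_z(g)w\|^2dz=\int|g(s)|^2\|BV_sw\|^2ds,\label{planch}\\
&(L_j-z_j)W_z(g)w=W_z\big(i\partial_jg+\tfrac12\nu_jg\big)w.\label{moment}
\end{align}
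\end{lemma}

\begin{proof}
The first identity holds because the commutators are scalars, and \eqref{planch}
is Plancherel's theorem. Also
$\partial_{s_j}V_s=\int_0^1V_{rs}\,iL_jV_{rs}^*\,dr\,V_s=i(L_j-\frac12\nu_j)V_s$.
An integration by parts gives \eqref{moment}.
\end{proof}

\section{Polynomial stability when every ray meets $\overline\G$}

In this section $M$ is a closed manifold as in the introduction.

\begin{theorem}\label{th-main}
Assume that $\G\subset M$ satisfies {\rm (W)} and {\rm (B)}. Then, for all small
$h$ and all $u$ in the range of $\mathbf 1_{[1/2,2]}(h\LL^{1/2})$,
\begin{equation}\label{obs}
h^{1/3}\|u\|^2\le C\int_{-1}^{T+1}\|e^{-it\LL^{1/2}}u\|_{L^2(\G)}^2\,dt .
\end{equation}
Consequently, \eqref{freq} holds with $\alpha=1/3$, and
\[
\|e^{tA}U\|_{\mathcal H}\le\frac{C}{(1+t)^3}\|AU\|_{\mathcal H},\qquad
t\ge0,\ U\in D(A).
\]
\end{theorem}

We first check the consequences. Let $f=(\LL-\omega^2)u$, $h=1/\omega$ and
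$\Pi=\mathbf 1_{[1/2,2]}(h\LL^{1/2})$. Then $\|(1-\Pi)u\|\le2\omega^{-2}\|f\|$ and
$\|(e^{-it\LL^{1/2}}-e^{-it\omega})\Pi u\|\le|t|\omega^{-1}\|f\|$. So \eqref{obs},
applied to $\Pi u$, gives \eqref{freq}. The decay follows from Lemma \ref{lem-up}.

Assume now that \eqref{obs} is false. Along a sequence $h\to0$ there are unit
vectors $u=u_h$ in the range of $\mathbf 1_{[1/2,2]}(h\LL^{1/2})$ such that
\begin{equation}\label{contra}
\int_{-1}^{T+1}\|\UU(t)u\|_{L^2(\G)}^2\,dt=o(h^{1/3}).
\end{equation}
We pass to subsequences freely and usually omit the index $h$.

A ball is a union of balls of any smaller radius, so we may assume that $2r_0$ is
less than the injectivity radius. The set
$\mathcal C=\{\cc\in M:B(\cc,r_0)\subset\G\}$ is compact, and $\overline\G$ is the
union of the closed balls $\overline B(\cc,r_0)$, $\cc\in\mathcal C$. Let $\Theta$
be a smooth nondecreasing function with $\Theta(s)=s$ for $|s|\le r_0/4$, constant
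on each of the half-lines $\pm s\ge r_0/2$. Define
\[
\phi_\cc(x)=\Theta\big(r_0-\dist(x,\cc)\big),\qquad
q_{t,\cc}=\phi_\cc\circ\pi\circ\Phi_t,\qquad
Q_{t,\cc}=\UU(-t)\phi_\cc\,\UU(t).
\]
The function $q_{t,\cc}$ is smooth in all its variables, and
$Q_{t,\cc}=\Op(q_{t,\cc})+O(h)$ by \eqref{egorov}. Condition (W) becomes
\begin{equation}\label{Wq}
\max_{(t,\cc)\in[0,T]\times\mathcal C}q_{t,\cc}(\rho)\ge0\qquad
\text{for all }\rho=(x,\xi)\text{ with }1/4\le|\xi|\le4 .
\end{equation}

We next introduce wave packets of size $h^{1/3}$. Given $\rho_h\in\R^{2d}$, put
\[
Z=h^{-1/3}\big((x,hD)-\rho_h\big),\qquad
\|w\|_*^2=\sum_{k=0}^3\sum_{j_1,\dots,j_k}\|Z_{j_1}\cdots Z_{j_k}w\|^2,\qquad
[a]=\sum_{k=0}^2h^{k/3}|\nabla^ka(\rho_h)| .
\]
If all derivatives of $a$ of order at least three are bounded, then
\begin{equation}\label{taylor}
\|a^{\rm w}w\|\le C([a]+h)\|w\|_* .
\end{equation}
Indeed, the Taylor polynomial of degree two at $\rho_h$ contributes
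$C[a]\|w\|_*$. The remainder is a sum of terms $r(\rho)(\rho-\rho_h)^\alpha$ with
$|\alpha|=3$ and $r$ bounded with all its derivatives. By the composition formula
with linear symbols, the quantization of such a term is a sum of operators
$h^j\tilde r^{\rm w}$, each applied to a product of at most $3-j$ factors
$h^{1/3}Z_k$. Each of these contributes $O(h)\|w\|_*$.

Now let $\rho_h\to\rho_*$ in $T^*M$. Up to constants, $[a]$ does not depend on the
coordinates. We call $v=v_h\in L^2(M)$ a \emph{packet at $\rho_h$} if $\|v\|\to1$
and
\[
\|\Op(a)v\|\le C([a]+h)\quad\text{uniformly for $a$ in bounded subsets of }S^0 .
\]
By \eqref{egorov}, if $t=t_h$ converges, then $\UU(t)v$ is a packet at
$\Phi_t(\rho_h)$.

Take a chart around $\pi\rho_*$ in which $d\mu=\varrho\,dx$. Take also a cut-off
$0\le\theta\le1$, supported in the chart and equal to $1$ near $\pi\rho_*$. Define
$J:L^2(M)\to L^2(\R^d)$ by $Jv=\theta\varrho^{1/2}v$, so that $JJ^*=\theta^2$. The
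next lemma holds uniformly when the chart varies in a family that is bounded in
$C^\infty$ together with its inverses.

\begin{lemma}\label{lem-pack}
{\rm (i)} The sequence $v$ is a packet at $\rho_h$ if and only if $v=J^*w+O(h)$
with $\|w\|\to1$ and $\|w\|_*\le C$. We call $w$ a representative of $v$.

{\rm (ii)} Let $v,w$ be as in {\rm (i)}. Let $Q=\Op(q)+O(h)$ be self-adjoint, with
$q$ bounded in $S^0$, and let $\ell$ be real affine with bounded gradient. For
$h^{2/3}\le\varepsilon\le1$ and $\lambda\in\R$,
\[
\PP_w(\ell^{\rm w}\ge\lambda+\varepsilon)\le\PP_v(Q\ge\lambda)+e,\qquad
\PP_v(Q\ge\lambda+\varepsilon)\le\PP_w(\ell^{\rm w}\ge\lambda)+e,
\]
where $e=C([q-\ell]+h)/\varepsilon$ and $C$ is independent of $\varepsilon$ and
$\lambda$.
\end{lemma}

\begin{proof}
{\bf (i)} Let $\theta_1$ be a cut-off in the chart equal to $1$ near
$\supp\theta$. For $a\in S^0$,
\begin{equation}\label{chart}
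\Op(a)J^*=J^*(\theta_1a)^{\rm w}+O(h).
\end{equation}
If $\|w\|_*\le C$, then $\theta^2w=w+O(h)$ by \eqref{taylor}. Sufficiency follows
from this, \eqref{chart} and \eqref{taylor}. Conversely, put $w=J\Op(\chi)v$, where
$\chi\in C_c^\infty(T^*M)$ equals $1$ near $\rho_*$ and is supported over
$\{\theta=1\}$. Then $J^*w=v+O(h)$. For $k\le3$, the vector
$h^{k/3}Z_{j_1}\cdots Z_{j_k}w$ equals $J\Op(a)v+O(h)$, where $a$ is $\chi$ times
a monomial of degree $k$ in $\rho-\rho_h$. As $[a]=O(h^{k/3})$, we get
$\|w\|_*\le C$.

{\bf (ii)} The operator $e^{is\ell^{\rm w}/\varepsilon}$ translates phase space by
$O(|s|h/\varepsilon)=O(|s|h^{1/3})$. So $w_s=e^{is\ell^{\rm w}/\varepsilon}w$
satisfies $\|w_s\|_*\le C(1+|s|)^3$. By \eqref{chart}, and by \eqref{taylor} for
$a=\theta_1q-\ell$,
\[
\|(QJ^*-J^*\ell^{\rm w})w_s\|\le C([q-\ell]+h)(1+|s|)^3 .
\]
Duhamel's formula now gives
$\|e^{isQ/\varepsilon}J^*w-J^*w_s\|\le|s|(1+|s|)^3e$. Let $f$ be smooth and
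nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. From
\[
f(y-y_0)=f(-y_0)+\frac1{2\pi}\int e^{-isy_0}\,\widehat{f'}(s)\,
\frac{e^{isy}-1}{is}\,ds
\]
we obtain
$\|f(\frac{Q-\lambda}\varepsilon)J^*w-J^*f(\frac{\ell^{\rm w}-\lambda}\varepsilon)w\|
\le Ce$. Take the inner product with $J^*w$, and use $JJ^*w=w+O(h)$. This shows
that $\langle f(\frac{Q-\lambda}\varepsilon)v,v\rangle$ and
$\langle f(\frac{\ell^{\rm w}-\lambda}\varepsilon)w,w\rangle$ differ by at most
$Ce$. Both inequalities follow after enlarging the constant in $e$.
\end{proof}

The sequence in \eqref{contra} can be replaced by a packet, at the price of
shrinking $\G$ by $O(h^{2/3})$.

\begin{lemma}\label{lem-loc}
There are $C_0>0$ and a packet $v$ at points $\rho_h\to(x_*,\xi_*)$, with
$1/3\le|\xi_*|\le3$, such that
\begin{equation}\label{vsmall}
\int_{-1}^{T+1}\|\UU(t)v\|_{L^2(\G_h)}^2\,dt=o(h^{1/3}),\qquad
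\G_h=\{x:\dist(x,M\setminus\G)\ge C_0h^{2/3}\}.
\end{equation}
\end{lemma}

\begin{proof}
{\bf Step 1.} Use a finite partition of unity near $\{1/2\le|\xi|\le2\}$. We find
a chart, a cut-off $\theta$ and functions $\chi,\chi_1\in C_c^\infty(T^*M)$ with
the following properties. The function $\chi_1$ equals $1$ near $\supp\chi$. It is
supported in $\{1/3<|\xi|<3\}$ over the interior of $\{\theta=1\}$. Finally,
$u^0=J\Op(\chi)u$ satisfies $\|u^0\|\ge c$.

Apply Lemma \ref{lem-W} to the $2d$ observables $h^{-1/3}(x,hD)$, with a fixed $g$
of norm one, and put $w_z=W_z(g)u^0$. The commutators are $O(h^{1/3})$, and $V_s$
translates phase space by $O(h^{2/3})$ for $s\in\supp g$. Let the norm
$\|w_z\|_*$ be centered at $h^{1/3}z$. Then \eqref{planch} and \eqref{moment} give
\begin{equation}\label{three}
\int\|w_z\|^2dz\ge c,\qquad \int\|w_z\|_*^2\,dz\le C,\qquad
\int\|(1-\chi_1)^{\rm w}w_z\|^2dz=O(h^2).
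\end{equation}

{\bf Step 2.} Since $V_s$ is the Weyl quantization of $e^{is\cdot\rho/h^{1/3}}$,
\[
J^*V_sJ\Op(\chi)=\Op(b_s)+O(h^{1/3}),\qquad
b_s=\chi\,e^{is\cdot\rho/h^{1/3}}\in S_{1/3}.
\]
By \eqref{egorov},
$\UU(t)J^*V_su^0=\Op(b_s\circ\Phi_{-t})\UU(t)u+O(h^{1/3})$. The symbol
$b_s\circ\Phi_{-t}$ has the form $ae^{i\psi/h^{1/3}}$. Here $a$ has compact
support, $\psi$ is real, and both are bounded in $C^\infty$ near $\supp a$,
uniformly for $s\in\supp g$ and $t\in[-1,T+1]$. In each chart the kernel of its
quantization is, up to cut-offs,
\[
(2\pi h)^{-d}\int e^{i((x-y)\cdot\xi+h^{2/3}\psi(x,\xi))/h}a(x,\xi)\,d\xi .
\]
Suppose that $\dist(x,y)\ge C_0h^{2/3}$ with $C_0$ large. Then the $\xi$-gradient
of the phase has length at least $|x-y|/2$, and its higher $\xi$-derivatives are
$O(h^{2/3})$. Each integration by parts gains a factor $h^{1/3}$, so the kernel is
$O(h^\infty)$ there. Therefore
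\[
\|\UU(t)J^*V_su^0\|_{L^2(\G_h)}\le C\|\UU(t)u\|_{L^2(\G)}+Ch^{1/3}.
\]
Put $I(z)=\int_{-1}^{T+1}\|\UU(t)J^*w_z\|^2_{L^2(\G_h)}dt$. By \eqref{planch} and
\eqref{contra}, $\int I(z)\,dz=o(h^{1/3})+O(h^{2/3})=o(h^{1/3})$.

{\bf Step 3.} By this bound and \eqref{three}, there are positive numbers
$\epsilon_h\to0$ such that
\[
\int\Big(\|w_z\|_*^2+\epsilon_h^{-1}\|(1-\chi_1)^{\rm w}w_z\|^2
+\epsilon_h^{-1}h^{-1/3}I(z)\Big)dz\le C\int\|w_z\|^2dz .
\]
The same inequality holds between the integrands at some $z$ with $w_z\ne0$. Put
$w=w_z/\|w_z\|$, $\rho_h=h^{1/3}z$ and $v=J^*w$. Then $\|w\|_*\le C$, and
\eqref{vsmall} holds. By \eqref{taylor},
$|1-\chi_1(\rho_h)|\le\|(1-\chi_1)^{\rm w}w\|+Ch^{1/3}\to0$. Hence
$\rho_h\in\supp\chi_1$, and a subsequence converges. By Lemma \ref{lem-pack}(i),
$v$ is a packet.
\end{proof}

To recover the layer that has been lost, we need a unique continuation property.

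\begin{lemma}\label{lem-uc}
Let $X=X_h$ and $Y=Y_h$ be affine observables with $[X,Y]=i\beta_h$ and
$c\le|\beta_h|\le C$. Suppose that
\[
\|w\|+\|(Y-X)w\|\le C,\qquad \PP_w(X\ge0)+\PP_w(Y\ge0)\to0 .
\]
Then $\PP_w(X\ge-K)\to0$ for every $K>0$.
\end{lemma}

\begin{proof}
Divide $X$ and $Y$ by $|\beta_h|^{1/2}$. By the Stone--von Neumann theorem, we may
assume that $X=x$ and $Y=\pm D_x$ on $L^2(\R;\mathcal K)$, for some Hilbert space
$\mathcal K$. It suffices to show that for all $K,\epsilon>0$,
\[
\|f\|_{L^2(-K,0)}^2\le C_{K,\epsilon}\big(\PP_f(x\ge0)+\PP_f(\pm D_x\ge0)\big)
+\epsilon\big(\|f\|^2+\|(\pm D_x-x)f\|^2\big).
\]
Expanding in an orthonormal basis of $\mathcal K$, we may take $f$ scalar. If the
inequality were false, there would be a sequence $f_k$, bounded in $L^2(\R)$ and
in $H^1_{\rm loc}$, with $\|f_k\|_{L^2(-K,0)}=1$ and with both probabilities
tending to zero. A weak limit $f$ would be nonzero, and $f$ and $\hat f$ would
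each vanish on a half-line. But by the theorem of F.~and M.~Riesz, a nonzero
function in the Hardy space cannot vanish on a set of positive measure.
\end{proof}

From now on, $v$ is the packet of Lemma \ref{lem-loc}, and $w$ is its
representative in a fixed chart. Let $\ell_{t,\cc}$ be the Taylor polynomial of
degree one of $q_{t,\cc}$ at $\rho_h$ in that chart.

\begin{lemma}\label{lem-layer}
For every sequence $(t_h,\cc_h)\in[0,T]\times\mathcal C$ and every $K>0$,
\[
\PP_w\big(\ell_{t_h,\cc_h}^{\rm w}\ge-Kh^{2/3}\big)\to0 .
\]
\end{lemma}

\begin{proof}
It is enough to prove this along a subsequence of any given subsequence, so we
assume that $(t_h,\cc_h)$ converges. We drop the index $\cc_h$. Write
$\ell=\ell_{t_h}$ and $\dot q=\partial_tq_t(\rho_h)|_{t=t_h}$, and choose
$\sigma=\pm1$ with $\sigma\dot q=|\dot q|$.

{\bf Step 1.} For small $h$ we have $\{\phi\ge C_0h^{2/3}\}\subset\G_h$. By
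\eqref{vsmall}, there are $s_1\in[1,2]$ and $s_2\in[3,4]$ such that the times
$t_i=t_h+\sigma s_ih^{1/3}$ satisfy
\begin{equation}\label{twot}
\PP_v(Q_{t_i}\ge C_0h^{2/3})\to0,\qquad i=1,2 .
\end{equation}
Put $\gamma=s_1h^{1/3}|\dot q|\ge0$. Taylor's formula in $t$ gives
$[q_{t_1}-\ell-\gamma]\le Ch^{2/3}$. Apply Lemma \ref{lem-pack}(ii) to $Q_{t_1}$
and $\ell+\gamma$, with $\varepsilon=K'h^{2/3}$ and $K'\ge1$. We get
\[
\PP_w(\ell^{\rm w}\ge-Kh^{2/3})\le
\PP_v\big(Q_{t_1}\ge\gamma-(K+K')h^{2/3}\big)+C/K' .
\]
Since $K'$ is arbitrary, it remains to prove that
\begin{equation}\label{goal}
\PP_v(Q_{t_1}\ge\gamma-Kh^{2/3})\to0\qquad\text{for every }K .
\end{equation}
If $h^{-1/3}|\dot q|\to\infty$, then $h^{-2/3}\gamma\to\infty$, and \eqref{goal}
follows from \eqref{twot}. We may therefore assume that $\dot q=O(h^{1/3})$.

{\bf Step 2.} The sequence $v'=\UU(t_1)v$ is a packet at
$\rho_h'=\Phi_{t_1}(\rho_h)$. Since $\gamma\ge0$, it suffices to show that
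$\PP_{v'}(\phi\ge-Kh^{2/3})\to0$. If $\phi(\pi\rho_h')$ has a nonzero limit, then
the mass of $v'$ in $\{|\phi|\le(K+C_0)h^{2/3}\}$ tends to zero, and \eqref{twot}
finishes the proof.

Otherwise $|\nabla\phi|=1$ in a fixed neighborhood of $\lim\pi\rho_h'$. There we
use coordinates with $x_1=\phi$. These charts depend on $\cc_h$, but they form a
bounded family. Let $w'$ represent $v'$ in them, and let brackets now refer to
$\rho_h'$. Put $\vartheta=t_2-t_1$, so that $h^{1/3}\le|\vartheta|\le3h^{1/3}$.
Near $\rho_h'$,
\[
q_\vartheta=x_1+\vartheta\,\partial_{\xi_1}|\xi|+O(\vartheta^2)
\quad\text{in }C^\infty,\qquad
\partial_{\xi_1}|\xi|(\rho_h')=\partial_tq_t(\rho_h)|_{t=t_1}=O(h^{1/3}).
\]
Let $\ell'$ be the Taylor polynomial of degree one of $q_\vartheta$ at $\rho_h'$.
Then
\begin{equation}\label{brk}
[\phi-x_1]=0,\qquad[q_\vartheta-\ell']=O(h),\qquad[\ell'-x_1]=O(h^{2/3}).
\end{equation}
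Define
\[
X=h^{-2/3}x_1-C_0-1,\qquad Y=h^{-2/3}(\ell')^{\rm w}-C_0-1 .
\]
Apply Lemma \ref{lem-pack}(ii) to $v'$ with $\varepsilon=h^{2/3}$, once for the
pair $\phi,x_1$ and once for the pair $Q_\vartheta,\ell'$. By \eqref{brk} the
errors are $O(h^{1/3})$. Hence \eqref{twot} gives
$\PP_{w'}(X\ge0)+\PP_{w'}(Y\ge0)\to0$. By \eqref{taylor} and \eqref{brk},
$\|(Y-X)w'\|\le C$.

Finally, $|\nabla x_1|=1$ implies
$\partial_{\xi_1}^2|\xi|=(1-(\partial_{\xi_1}|\xi|)^2)/|\xi|$. Therefore
\[
[X,Y]=ih^{-1/3}\partial_{\xi_1}\ell'
=ih^{-1/3}\vartheta\big(|\xi_*|^{-1}+o(1)\big).
\]
Lemma \ref{lem-uc} shows that $\PP_{w'}(X\ge-K)\to0$ for every $K$. One more
application of Lemma \ref{lem-pack}(ii) gives
$\PP_{v'}(\phi\ge-Kh^{2/3})\to0$ for every $K$.
\end{proof}

Real numbers with sum zero cannot all be negative. The last lemma is a version of
this fact for noncommuting observables.

\begin{lemma}\label{lem-simplex}
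For each $m$ there is $c_m>0$, depending only on $m$, such that any affine
observables with $L_1+\dots+L_m=0$ satisfy
\[
\sum_{j=1}^m\PP_w(L_j\ge0)\ge c_m\|w\|^2,\qquad w\in L^2(\R^d).
\]
\end{lemma}

\begin{proof}
If the $L_j$ commute, their joint spectrum lies in $\{\sum y_j=0\}$, and the
inequality holds with constant $1$. Otherwise, multiply them by a common positive
number so that $\max|\sigma_{jk}|=1$. Put $\tau=1/(64m)$. Fix
$g\in C_c^\infty(\R^m)$ of norm one, supported in $\{\sum|s_k|<\tau\}$, and let
\[
R^2=\sum_j(\|\partial_jg\|+1)^2,\qquad c_m=(\tau/4R)^2\le1/4 .
\]
Suppose that the inequality fails. By density it fails for a Schwartz function $w$
of norm one. Let $w_z=W_z(g)w$. Since $|\nu_j|\le\tau$ on $\supp g$, Lemma
\ref{lem-W} gives
\[
\int\|w_z\|^2dz=1,\qquad\int\sum_j\|(L_j-z_j)w_z\|^2dz\le R^2,\qquad
\int\sum_j\PP_{w_z}(L_j\ge\tau)\,dz<c_m .
\]
So for some $z$ the unit vector $f=w_z/\|w_z\|$ satisfies, for all $j$,
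\[
\|(L_j-z_j)f\|^2\le2R^2,\qquad\PP_f(L_j\ge\tau)\le2c_m .
\]

Let $\EE$ denote expectation in the state $f$. The spectral distribution of
$Y=L_j-\tau$ has variance at most $2R^2$, and $\PP_f(Y>0)\le2c_m\le1/2$. Hence
\[
\EE Y_+=\EE\big[(Y-\EE Y)\mathbf 1_{Y>0}\big]+\PP_f(Y>0)\,\EE Y
\le2R\sqrt{c_m}+\tfrac12\EE Y_+ .
\]
Thus $\EE Y_+\le\tau$ and $\EE(L_j)_+\le2\tau$. Since $\sum_j\EE L_j=0$,
\[
\sum_j\EE|L_j|=2\sum_j\EE(L_j)_+\le4m\tau=1/16 .
\]
Put $\Gamma_j=e^{i\sqrt\pi L_j}$. From $|e^{iy}-1|^2\le2|y|$ we get
$\|(1-\Gamma_j)f\|^2\le\sqrt\pi/8<1/4$. Choose $j,k$ with $|\sigma_{jk}|=1$. The
Weyl relations give $\Gamma_j\Gamma_k=-\Gamma_k\Gamma_j$, and so
\[
2=\|(1-\Gamma_j\Gamma_k)f+(1-\Gamma_k\Gamma_j)f\|
\le2\|(1-\Gamma_j)f\|+2\|(1-\Gamma_k)f\|<2 ,
\]
which is absurd.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{th-main}]
Fix $R\ge1$, and let $\mathcal D=\{|\rho-\rho_h|\le Rh^{1/3}\}$. The functions
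$\ell_{t,\cc}$ with $(t,\cc)\in[0,T]\times\mathcal C$ form a compact subset of the
space of affine functions, which has dimension $2d+1$. By \eqref{Wq} and Taylor's
formula, for small $h$,
\[
\min_{\rho\in\mathcal D}\ \max_{t,\cc}\ \ell_{t,\cc}(\rho)\ge-C_1R^2h^{2/3}.
\]
Apply the minimax theorem to $\mathcal D$ and the convex hull of this set, and
then Carath\'eodory's theorem. We obtain $n\le2d+2$ members
$\ell_1,\dots,\ell_n$ of the set, and weights $\lambda_j>0$ with sum $1$, such
that $\sum\lambda_j\ell_j\ge-C_1R^2h^{2/3}$ on $\mathcal D$. We may assume that
$n$ does not depend on $h$. With $K=C_1R^2+1$, define
\[
L_j=\lambda_j(\ell_j^{\rm w}+Kh^{2/3})\quad(1\le j\le n),\qquad
L_0=-\sum_{j=1}^nL_j .
\]
By Lemma \ref{lem-layer}, $\PP_w(L_j\ge0)\to0$ for $1\le j\le n$. Write
$L_0=-a-b\cdot Z$ with $a\in\R$ and $b\in\R^{2d}$. Its symbol is negative on
$\mathcal D$, which means that $a>R|b|$. Chebyshev's inequality gives
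\[
\PP_w(L_0\ge0)\le a^{-2}\|b\cdot Zw\|^2\le R^{-2}\|w\|_*^2\le CR^{-2},
\]
with $C$ independent of $R$. Letting $h\to0$ in Lemma \ref{lem-simplex}, we find
$\min_{m\le2d+3}c_m\le CR^{-2}$. This is false for large $R$, so \eqref{obs} holds.
\end{proof}

\section{Optimal rate for a strip with a curved edge}

We return to the model \eqref{model}, with $0<\delta\le1/4$. Let $\varphi$ be a
continuous, even, $2\pi$-periodic function with $0\le\varphi<2\delta$, and set
\[
\G_\varphi=\{(x,y):\varphi(y)<x<2\delta\}.
\]
The choice $\varphi=0$ is the borderline strip of \cite{LLZ}. We regard
$\G_\varphi$ as a subset of $\Omega$, and also as a subset of the cylinder
$[-1,1]\times(\R/2\pi\mathbb Z)$. Reflections at $y=0,\pi$ are unfolded, so rays
are curves in this cylinder.

We also use a closed version of the model:
\begin{equation}\label{torus}
M=(\R/2\mathbb Z)\times(\R/2\pi\mathbb Z),\qquad
\widetilde\LL=-\partial_x^2-a(x)\partial_y^2,\qquad
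\widetilde\G_\varphi=\G_\varphi\cup\{3/4<|x|\le1\}.
\end{equation}
Here $d\mu=dx\,dy$, and $a$ is smooth, positive and $2$-periodic, with
$a=1+x^2$ for $|x|\le3/4$.

\begin{theorem}\label{th-ex}
Let $\varphi(y)=\kappa\cos^2y$ with $0<\kappa<2\delta$. Then $\G_\varphi$ satisfies
{\rm (W)}, every ray of length $14$ not contained in $\{x=0\}$ enters
$\G_\varphi$, and the semigroup of \eqref{model} with $\G=\G_\varphi$ satisfies
\[
c\,(1+t)^{-3}\le\|e^{tA}A^{-1}\|\le C(1+t)^{-3},\qquad t\ge0 .
\]
The same two bounds hold on the torus \eqref{torus}, where
$\widetilde\G_\varphi$ has smooth boundary and satisfies {\rm (W)}.
\end{theorem}

We begin with the rays.

\begin{lemma}\label{lem-ray}
Assume that $\varphi(\pi/2)=0$. Then every ray of length $14$ not contained in
$\{x=0\}$ enters $\G_\varphi$. Both $\G_\varphi$ and $\widetilde\G_\varphi$ satisfy
{\rm (W)} with $T=14$.
\end{lemma}

\begin{proof}
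The momentum $\zeta$ dual to $y$ is conserved. Write $\zeta^2=1/(1+r^2)$ with
$r\in[0,\infty]$. Between reflections,
\[
\ddot x=-\zeta^2x,\qquad\dot x^2=1-\frac{1+x^2}{1+r^2},\qquad
\dot y=(1+x^2)\zeta .
\]
So $x$ oscillates between $\pm\min(r,1)$. For $r\le1$ the period is
$2\pi\sqrt{1+r^2}$, and for $r>1$ we have $\dot x^2\ge(1-x^2)/2$. In both cases the
period is at most $2\sqrt2\pi$. If $r>\max\varphi$, the ray therefore enters
$\{\max\varphi<x<2\delta\}\subset\G_\varphi$.

If $0<r\le\max\varphi$, then $x=r\sin s$ with $ds/dt=|\zeta|$. A time interval of
length $14>3\sqrt2\pi$ contains a half-period on which $x>0$. During it, $y$
changes by
\begin{equation}\label{adv}
\int_0^\pi(1+r^2\sin^2s)\,ds=\pi(1+r^2/2)>\pi .
\end{equation}
Hence the ray passes through a point with $\cos y=0$ and $0<x<2\delta$, and this
point lies in $\G_\varphi$. If $r=0$, the ray passes through
$(0,\pi/2)\in\overline{\G_\varphi}$. Finally, a ray of the torus that avoids
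$\{|x|\ge3/4\}$ is a ray of the cylinder.
\end{proof}

Theorem \ref{th-main} now gives the upper bound on the torus. The next lemma,
together with Lemma \ref{lem-up}, transfers it to the rectangle.

\begin{lemma}\label{lem-rect}
For $\varphi=\kappa\cos^2y$, the model \eqref{model} with $\G=\G_\varphi$ satisfies
\eqref{freq} with $\alpha=1/3$.
\end{lemma}

\begin{proof}
Let $f=(\LL-\omega^2)u$, and expand $u$ and $f$ in the basis
$\sqrt{2/\pi}\sin ny$. The coefficients solve
\[
u_n''+q_nu_n=-f_n,\qquad u_n(\pm1)=0,\qquad q_n=E_n-n^2x^2,\qquad
E_n=\omega^2-n^2 .
\]
Fix $\kappa<\gamma_1<\gamma<2\delta$. Write $u=u^{(1)}+u^{(2)}$, where $u^{(1)}$
contains the modes with $E_n\ge\gamma^2n^2$.

{\bf Step 1.} For these modes $n\le\omega$, and $E_n\ge q_n\ge c\omega^2$ on
$[0,\gamma_1]$. Put $\mathcal V=|u_n'|^2+q_n|u_n|^2$, so that
$\mathcal V'=q_n'|u_n|^2-2\Re f_n\bar u_n'$. On $[0,\gamma_1]$ we have
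$|\mathcal V'|\le C\mathcal V+|f_n|^2$, and hence
$\mathcal V(0)\le C(\mathcal V(x)+\|f_n\|^2)$. Let
$\zeta\in C_c^\infty(\kappa,\gamma_1)$ be real and nonzero. Multiplying the
equation by $\zeta^2\bar u_n$ bounds $\int\zeta^2\mathcal V\,dx$, and we obtain
\[
\mathcal V(0)\le C\big(\omega^2\|u_n\|_{L^2(\kappa,2\delta)}^2+\|f_n\|^2\big).
\]
Next we use the multipliers of \cite[Lemma 3.3]{LLZ}. Integrate
$((x-2)\mathcal V)'$ over $(0,1)$ and $((x+2)\mathcal V)'$ over $(-1,0)$. Since
$\mathcal V(\pm1)\ge0$,
\[
\int_{-1}^1\big(\mathcal V+2n^2|x|(2-|x|)|u_n|^2\big)dx
\le4\mathcal V(0)+4\|f_n\|\|u_n'\| .
\]
The integrand is at least $|u_n'|^2+E_n|u_n|^2$. Thus
$E_n\|u_n\|^2\le4\mathcal V(0)+4\|f_n\|^2$. As
$(\kappa,2\delta)\times(0,\pi)\subset\G$, summation over $n$ gives
\begin{equation}\label{u1}
\|u^{(1)}\|^2\le C\big(\|u\|_{L^2(\G)}^2+\omega^{-2}\|f\|^2\big).
\end{equation}

{\bf Step 2.} For the remaining modes, $-q_n\ge(1/4-\gamma^2)n^2\ge c\omega^2$ on
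$\{|x|\ge1/2\}$. Now let $\zeta$ be smooth, equal to $0$ for $|x|\le1/2$ and to $1$
for $|x|\ge5/8$. Multiplying the equation by $\zeta^2\bar u_n$ and summing, we get
\begin{equation}\label{u2}
\|\zeta\partial_xu^{(2)}\|+\omega\|\zeta u^{(2)}\|\le C(\|u\|+\|f\|).
\end{equation}
Let $\chi\in C_c^\infty(-3/4,3/4)$ equal $1$ on $[-5/8,5/8]$. Extend $\chi u^{(2)}$
oddly in $y$ to a function $\tilde u\in H^2(M)$. By \eqref{u2},
$\|(\widetilde\LL-\omega^2)\tilde u\|\le C(\|u\|+\|f\|)$. Also
$\|\tilde u\|_{L^2(\widetilde\G_\varphi)}\le C(\|u\|_{L^2(\G)}+\|u^{(1)}\|)$. Apply
\eqref{freq} on the torus to $\tilde u$. Estimate $u^{(1)}$ by \eqref{u1} and
$(1-\chi)u^{(2)}$ by \eqref{u2}. The result is
\[
\omega^{-1/3}\|u\|^2\le
C\big(\|u\|_{L^2(\G)}^2+\omega^{-2}\|f\|^2+\omega^{-2}\|u\|^2\big),
\]
and the last term is absorbed for large $\omega$.
\end{proof}

We turn to the lower bound. Let $H=-\partial_X^2+X^2$ and $\mathcal N=(H-1)/2$ on
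$L^2(\R)$. The spectrum of $\mathcal N$ is $\{0,1,2,\dots\}$, so
$e^{-is\mathcal N}$ is $2\pi$-periodic in $s$. Moreover,
\begin{equation}\label{rot}
e^{is\mathcal N}Xe^{-is\mathcal N}=X\cos s+D_X\sin s .
\end{equation}

\begin{lemma}\label{lem-quasi}
For each large integer $N$, let $1\le\Lambda\le N^{1/3}$, and let $\psi_0$ be a
Schwartz function of norm one with $\|H^k\psi_0\|\le C\Lambda^k$ for $k\le3$. Put
$\psi(y,\cdot)=e^{-i(y-y_0)\mathcal N}\psi_0$ for some $y_0\in\R$, and assume that
\begin{equation}\label{mass}
\int_0^{2\pi}\int_{X>\sqrt N\varphi(y)}|\psi(y,X)|^2\,dX\,dy\le C\Lambda^2/N .
\end{equation}
Then, both for \eqref{model} with $\G=\G_\varphi$ and for \eqref{torus},
\[
\|e^{tA}A^{-1}\|\ge c/N\qquad\text{for }0\le t\le cN/\Lambda^2 .
\]
\end{lemma}

\begin{proof}
On $\R\times(\R/2\pi\mathbb Z)$, define
\[
u_+(x,y)=N^{1/4}e^{iNy}\psi(y,\sqrt Nx),\qquad u_-(x,y)=u_+(x,-y),\qquad
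\omega^2=N^2+N .
\]
Applying $D_y$ to $u_+$ amounts to applying $N-\mathcal N$ to $\psi$. Likewise
$\LL-\omega^2$ corresponds to
\[
-N\partial_X^2+(1+X^2/N)(N-\mathcal N)^2-N^2-N
=\mathcal N^2-2X^2\mathcal N+N^{-1}X^2\mathcal N^2 .
\]
Recall that $\|X^2f\|+\|X\partial_Xf\|\le C\|Hf\|$ and
$\|Xf\|^2\le\langle Hf,f\rangle$. It follows that
\[
\|(\LL-\omega^2)u_\pm\|\le C\Lambda^2,\qquad
\|(D_y\mp N)u_\pm\|+\|x\partial_xu_\pm\|\le C\Lambda,\qquad
\|xu_\pm\|^2\le C\Lambda/N .
\]
In particular $2N|\langle u_+,u_-\rangle|\le C\Lambda$, while $\|u_\pm\|^2=2\pi$.

With $\chi$ as in the previous proof, put $u=\chi(x)(u_+-u_-)$. This function is
odd and periodic in $y$, so it belongs to the domain of the operator in both
settings. Since $|1-\chi|+|\chi'|\le C|x|$, we have $\|u\|\ge c$ and
$\|(\LL-\omega^2)u\|\le C\Lambda^2$. The function $\varphi$ is even and $u$
vanishes for $|x|\ge3/4$. Hence, by \eqref{mass}, the integral of $|u|^2$ over the
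damping region is at most $C\Lambda^2/N$. The vector $(u,i\omega u)$ has norm at
least $c\omega$. After normalization it satisfies the hypothesis of Lemma
\ref{lem-low} with $\varepsilon=C\Lambda^2/N$.
\end{proof}

The case $p=2$ of the next lemma completes the proof of Theorem \ref{th-ex}.

\begin{lemma}\label{lem-sq}
Let $\varphi=\kappa|\cos y|^p$ with $1\le p\le2$ and $0<\kappa<2\delta$. In both
settings,
\[
\|e^{tA}A^{-1}\|\ge c\,(1+t)^{-(4p+1)/3},\qquad t\ge0 .
\]
\end{lemma}

\begin{proof}
Take $y_0=\pi/2$ and
\[
\varepsilon=N^{-3/(4p+1)},\qquad\Lambda=(N\varepsilon)^{1/2},\qquad
\psi_0(X)=(\Lambda/\pi)^{1/4}e^{-\Lambda X^2/2}.
\]
Then $1\le\Lambda\le N^{1/3}$, and $\|H^k\psi_0\|\le C\Lambda^k$ by scaling. Put
$s=y-\pi/2$. By \eqref{rot},
\[
\frac1N\int X^2|\psi(y,X)|^2dX=\frac{\cos^2s}{2N\Lambda}+\frac{\Lambda\sin^2s}{2N}
\le\varepsilon^{2p}+\varepsilon^{(2p+2)/3}\sin^2s .
\]
We have $\varphi(y)=\kappa|\sin s|^p$. Bound the inner integral in \eqref{mass} by
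$1$ when $s$ is within $\varepsilon$ of $\pi\mathbb Z$, and by Chebyshev's
inequality elsewhere. The left side of \eqref{mass} is then at most
\[
C\varepsilon+C\int_\varepsilon^{\pi/2}
\big(\varepsilon^{2p}s^{-2p}+\varepsilon^{(2p+2)/3}s^{2-2p}\big)ds .
\]
Since $p\le2$, we have $s^{2-2p}\le Cs^{-(2p+2)/3}$ on this interval. Both
exponents $2p$ and $(2p+2)/3$ exceed $1$, so the whole expression is at most
$C\varepsilon=C\Lambda^2/N$. Lemma \ref{lem-quasi} gives
$\|e^{tA}A^{-1}\|\ge c/N$ for $t\le cN^{3/(4p+1)}$. It remains to choose $N$ as the
integer part of a large multiple of $(1+t)^{(4p+1)/3}$.
\end{proof}

\begin{remark}
For $p=2$ the quasimode has width $N^{-2/3}$ at the point of tangency, and its
rays make angles of order $N^{-1/3}$ with the axis. These are the scales $h^{2/3}$
and $h^{1/3}$ of Section 3. The factor $h^{1/3}$ in \eqref{obs} cannot be replaced
by $h^\alpha$ with $\alpha<1/3$, since Lemma \ref{lem-up} would then contradict
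Theorem \ref{th-ex}.
\end{remark}

\section{Slower decay without the interior ball or the uniform time}

Two other edges show that both hypotheses of Theorem \ref{th-main} are needed. In
the first example the edge is less regular. In the second, the point of tangency
is moved away from the middle of the axis.

\begin{theorem}\label{th-slow}
The following statements hold both for \eqref{model} with $\G=\G_\varphi$ and for
\eqref{torus}.
\begin{enumerate}
\item[{\rm (i)}] Let $\varphi=\kappa|\cos y|^{1+\alpha}$, with $0<\alpha<1$ and
$0<\kappa<2\delta$. The edge is of class $C^{1,\alpha}$ and {\rm (W)} holds, but
\[
\|e^{tA}A^{-1}\|\ge c\,(1+t)^{-(5+4\alpha)/3},\qquad t\ge0 .
\]
\item[{\rm (ii)}] Let $\varphi=\kappa(\cos y-\cos y_1)^2$, with $0<y_1<\pi/2$ and
$0<\kappa<\delta/2$. The edge is analytic and every ray meets the closure of the
damping region in finite time, but
\[
\|e^{tA}A^{-1}\|\ge\frac{c}{(1+t)\log^2(2+t)},\qquad t\ge0 .
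\]
\end{enumerate}
In neither case does the semigroup decay at the rate $(1+t)^{-3}$.
\end{theorem}

\begin{proof}
{\bf (i)} Apply Lemmas \ref{lem-ray} and \ref{lem-sq} with $p=1+\alpha$.

{\bf (ii)} We use the notation of Lemma \ref{lem-ray}. Rays with $r>\max\varphi$
enter $\G_\varphi$ as before, and the axis passes through
$(0,y_1)\in\overline{\G_\varphi}$. Let $0<r\le\max\varphi$, and lift $y$ to $\R$.
By \eqref{adv}, $x$ is a periodic function of $y$ with period $P=2\pi+\pi r^2$. It
is positive on an open interval of length $P/2$. Modulo $P$, the points
$y_1+2\pi k$ move in steps of length $\pi r^2<P/2$. So the ray eventually reaches
such a point with $x>0$, and there it lies in $\G_\varphi$. On the torus, a ray
either meets $\{|x|\ge3/4\}$ or is a ray of the cylinder.

For the lower bound, put $b=\cos y_1>0$ and take
\[
y_0=0,\qquad K=2b^{-1}\sqrt{\log N},\qquad\Lambda=K^2,\qquad
\psi_0(X)=\pi^{-1/4}e^{-(X+K)^2/2}.
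\]
Then $\|H^k\psi_0\|\le C\Lambda^k$, and by \eqref{rot},
$|\psi(y,X)|^2=\pi^{-1/2}e^{-(X+K\cos y)^2}$. Suppose that
$X>\sqrt N\varphi(y)$. If $\cos y\ge b/2$, then
$X+K\cos y\ge Kb/2=\sqrt{\log N}$. If $\cos y<b/2$, then
$X>\kappa b^2\sqrt N/4$, and the same lower bound holds for large $N$. Thus the
left side of \eqref{mass} is at most $C/N$. Lemma \ref{lem-quasi} gives
$\|e^{tA}A^{-1}\|\ge c/N$ for $t\le cN/\log^2N$. We conclude by choosing $N$ as the
integer part of a large multiple of $(1+t)\log^2(2+t)$.
\end{proof}

\begin{remark}
Theorem \ref{th-slow} gives lower bounds only, and we do not claim that its rates
are attained. Theorem \ref{th-main} is proved for manifolds without boundary. We
have transferred it to the rectangle only for the regions of Theorem \ref{th-ex},
and we leave open the case of a general domain with boundary.
\end{remark}

\end{document}
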